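# The price of privacy in agnostic learning under deterministic labels

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are a deterministic function of the instance, some classes can be learned agnostically to excess error $\alpha$ from $\tilde O(1/\alpha)$ examples instead of $1/\alpha^2$. The known learners achieve this by copying training labels into their output. We determine how much of this gain is available to a differentially private learner.

Consider any class with finite VC-dimension and at least three members over a countable domain, and let $\epsilon\le1$ and $\delta\le\epsilon\alpha$. We show that the $(\epsilon,\delta)$-private sample complexity for expected excess error $\alpha$ is the sum of the private realizable sample complexity and a term determined by the error-correcting codes contained in the class. This holds up to polylogarithmic factors and a constant factor in $\alpha$.

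It follows that every class of finite diameter keeps its fast rate, even under pure privacy. However, unlike in the usual agnostic model, privacy can cost much more than it does in the realizable case. Within the same precision, the private sample complexity exceeds the sum of the non-private and the private realizable ones by a factor of at most $\alpha^{-1/4}$. At $\epsilon=1$ this factor is attained, by a class depending on $\alpha$.

## 1. Introduction

We study binary classification with a labeling rule that is deterministic but otherwise arbitrary. The learner has to compete with the best member of a class $H$. Ben-David and Urner (2014) showed that excess error $\alpha$ can be reached from $\tilde O(1/\alpha)$ examples exactly when $H$ has finite *diameter* $D$, the largest number of points on which two of its members differ. Ben-David et al. (2026) showed that the worst case over classes of VC-dimension $d$ and diameter $D$ is $\tilde\Theta(d^{2/3}D^{1/3}/\alpha)$ for small $\alpha$.

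Both upper bounds rely on memorization: the output classifier repeats the label of every training example. Such a classifier can reveal who was in the sample. We ask whether this exposure is needed in order to profit from deterministic labels, and we use differential privacy to make the question precise.

The usual agnostic model suggests a guess. There, the cost of private learning is essentially the cost of private *realizable* learning plus the cost of *non-private* agnostic learning (Beimel et al., 2015; Alon et al., 2020; Li et al., 2025). We show that this rule fails under deterministic labels, and we find the rule that replaces it.

Throughout, the domain is countable, accuracy is measured in expectation, and computation is unrestricted. Say that $H$ contains an $(N,r,L)$-code if at least $e^L$ of its members pairwise differ on at least $r$ out of some $N$ distinct points. Let $m^{\rm real}$ be the $(\epsilon,\delta)$-private sample complexity of $H$ in the realizable case. Our main result (Theorem 13) applies to every class of finite VC-dimension with $|H|\ge3$, for $\epsilon\le1$ and $\delta\le\epsilon\alpha$. It states that the private sample complexity under deterministic labels is

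$$
m^{\rm real}\;+\;\sup_{(N,r,L)\text{-codes in }H}\ \min\left\{\frac{rL}{N\alpha^2},\ \frac1\alpha\left(\frac{rL^2}{\epsilon}\right)^{1/3}\right\},
$$

up to polylogarithmic factors and a constant factor in $\alpha$.

This has two consequences. First, fast rates survive privacy (Corollary 14). Every class of finite diameter has a purely private learner with sample complexity $\tilde O(D/(\epsilon\alpha))$. In the worst case over $d$ and $D$, the effect of privacy beyond $m^{\rm real}$ is to replace $D$ by $D/\epsilon$.

Second, for particular classes the optimal sample size is out of reach for private learners. We construct classes $H_k$ that are easy both for private realizable learners and for non-private agnostic learners, but are polynomially harder when the two requirements are combined (Theorem 15). At $\alpha=k^{-8}$ the gap is $\alpha^{-1/4}$ up to logarithms. In the range of our characterization, no class has a larger gap (Theorem 16).

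**Table 1:** Sample complexity for small $\alpha$, $\epsilon\le1$ and $\delta\le\epsilon\alpha$, ignoring logarithms and constant factors in $\alpha$. The last two entries of the right column are new.

| | Non-private | $(\epsilon,\delta)$-private |
|---|---|---|
| Probabilistic labels | $d/\alpha^2$ | $m^{\rm real}+d/\alpha^2$ |
| Deterministic labels, worst-case bound in $d,D$ | $d^{2/3}D^{1/3}/\alpha$ | $m^{\rm real}+d^{2/3}(D/\epsilon)^{1/3}/\alpha$ |
| Deterministic labels, class $H_k$, $\epsilon=1$ | $k^3/\alpha$ | $k^5/\alpha$, while $m^{\rm real}\lesssim k^3/\alpha$ |

The gap has a simple source. A memorizing learner can correct its hypothesis at any sampled point at no cost. A private learner that sometimes overrules its hypothesis at a sampled point must also sometimes do so when the point was not sampled. This pays off only where the two labels are almost equally plausible. Accordingly, our learner selects two hypotheses and uses a private, very noisy copy of the sample to break ties between them.

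## 2. Related work

Kääriäinen (2006) gave a $1/\alpha^2$ lower bound for deterministic labels. Ben-David and Urner (2014) introduced the diameter, and Ben-David et al. (2026) found the cube-root dependence on it. Our lower bound, like the one in the latter paper, uses a random labeling with a small planted bias. Bousquet and Zhivotovskiy (2021) extended the fast rates to bounded noise. Their learner abstains where two hypotheses disagree and then fills in this region from the sample, building on the aggregation methods of Audibert (2007) and Mendelson (2019). We take the idea of breaking ties between two hypotheses from that work. These results all concern non-private learners.

Private learning was introduced by Kasiviswanathan et al. (2011). The realizable case has a large literature of its own; see Beimel et al. (2019) for pure privacy, and Alon et al. (2022) and Moran and Yan (2026) for approximate privacy. We use a realizable learner as a black box. Relabeling a sample with a privately chosen hypothesis before passing it to such a learner is due to Beimel et al. (2015). Alon et al. (2020) extended this to improper learners. Li et al. (2025) obtained the right dependence on $\epsilon$ by relabeling only a subsample, as we also do. All these transformations spend at least order $d/\alpha^2$ examples, so they do not give fast rates.

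Feldman (2020) showed that limiting memorization, for instance through privacy, costs accuracy under long-tailed priors. Brown et al. (2021) exhibited tasks whose accurate solutions must encode much of the sample. Our lower bound is in a similar spirit. It concerns distribution-free learning of a binary class, and it comes with a matching upper bound for each class.

## 3. Definitions

The domain $\mathcal X$ is countable and the labels are $\pm1$. A distribution $P$ with *deterministic labels* is given by a marginal $P_{\mathcal X}=(p_x)_{x\in\mathcal X}$ and a function $l:\mathcal X\to\{\pm1\}$. It is *realizable* if $l\in H$. We write
$$h\Delta h'=\{x:h(x)\ne h'(x)\},\qquad \mathrm{Err}_P(h)=P_{\mathcal X}(h\Delta l),\qquad \mathrm{opt}_P(H)=\inf_{h\in H}\mathrm{Err}_P(h).$$
The class $H$ has VC-dimension $d$, with $1\le d<\infty$, and diameter $D=\sup_{h,h'\in H}|h\Delta h'|$. Learners may be randomized and may output any function $\mathcal X\to\{\pm1\}$.

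The letters $c,C$ denote positive absolute constants, which may change from line to line. All results assume $0<\alpha\le1/4$.

**Definition 1 (Privacy; Dwork et al., 2006)** *A learner $\mathcal A$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ and all samples $S,S'$ that differ in one example. Privacy is* pure *if $\delta=0$.*

**Definition 2 (Sample complexity)** *We let $m^{\det}_{\epsilon,\delta}(\alpha)$ be the least $n\ge1$ for which some $(\epsilon,\delta)$-private learner satisfies*
$$\mathbb E_{S\sim P^n}\,\mathrm{Err}_P(\mathcal A(S))\le \mathrm{opt}_P(H)+\alpha$$
*for all $P$ with deterministic labels. Requiring this only for realizable $P$ defines $m^{\rm real}_{\epsilon,\delta}(\alpha)$. Every learner is $(0,1)$-private, so the non-private sample complexity is $m^{\det}(\alpha)=m^{\det}_{0,1}(\alpha)$.*

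**Definition 3 (Code complexity)** *For $r,L>0$, an $(N,r,L)$-code in $H$ consists of $N$ distinct points and at least $e^L$ members of $H$, any two of which differ on at least $r$ of these points. Its relative distance is $\rho=r/N$. We set*
$$\Lambda_H(\alpha,\epsilon)=\sup_{(N,r,L)\text{-codes in }H}\min\left\{\frac{\rho L}{\alpha^2},\ \frac1\alpha\left(\frac{rL^2}{\epsilon}\right)^{1/3}\right\}.$$

Besides textbook concentration inequalities and VC theory, we use the following facts.

**(F1)** (Haussler, 1995.) If $e^L$ members of $H$ pairwise disagree with probability at least $\rho$ under some distribution, then $L\le Cd\ln(e/\rho)$. Hence $\Lambda_H(\alpha,\epsilon)\le Cd/\alpha^2$, and every code satisfies
$$L\le Cd\ln(1/\alpha)\ \text{ if }\rho\ge\alpha,\qquad \frac{\rho L}{\alpha^2}\le \frac{Cd\ln(1/\alpha)}{\alpha}\ \text{ if }\rho<\alpha. \tag{1}$$

**(F2)** (McSherry and Talwar, 2007.) Let $q$ be a score on a finite set $F$ that changes by at most $2$ when one example changes. Sampling from $F$ with probability proportional to $e^{-\epsilon q/4}$ is $(\epsilon,0)$-private. With probability at least $1-1/n$, the sampled score is within $(4/\epsilon)\ln(n|F|)$ of the minimum. If $F$ is a class of classifiers, $q$ counts mistakes on $n$ examples and $\epsilon\le1$, the multiplicative Chernoff bound then gives expected error at most $C\big(\mathrm{opt}_P(F)+\ln(2n|F|)/(\epsilon n)\big)$.

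**(F3)** (Balle et al., 2018.) Running an $(\epsilon_0,\delta_0)$-private algorithm on a uniformly random subset of $t$ out of $n$ examples is $\big(\frac tn(e^{\epsilon_0}-1),\frac tn\delta_0\big)$-private.

**(F4)** (Dubhashi and Ranjan, 1998.) Multinomial counts are negatively associated. This property is preserved by adjoining independent variables and by taking nondecreasing functions of disjoint groups of variables. The Chernoff and Hoeffding bounds hold for negatively associated variables.

## 4. Private sample complexity and the codes in a class

### 4.1. Classes that are hard to learn privately

We begin by bounding the influence of a single atom on a private learner. This lemma is also used for the upper bound. Write $\kappa=e^\epsilon-1$, so that $\epsilon\le\kappa$, and $\kappa\le2\epsilon$ when $\epsilon\le1$.

**Lemma 4** *Let $\mathcal A$ be $(\epsilon,\delta)$-private on samples of size $n$, let $E$ be an event, and put $\pi(Q)=\Pr_{S\sim Q^n}[\mathcal A(S)\in E]$. Let $Q_z$ draw the labeled example $z$ with probability $p$ and otherwise draw from $Q$. With $\lambda=np$,*
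$$\pi(Q_z)\le e^{\kappa\lambda}(\pi(Q)+\delta\lambda),\qquad \pi(Q)\le e^{\kappa\lambda}(\pi(Q_z)+\delta\lambda).$$
*Consequently, $\pi(Q_z)\le e^{2\kappa\lambda}(\pi(Q_{z'})+2\delta\lambda)$ for all $z,z'$.*

**Proof** Draw $S\sim Q^n$ and overwrite each position by $z$ independently with probability $p$. This gives $S'\sim Q_z^n$, and the number $K$ of overwritten positions is independent of $S$. Given $S$ and $S'$, applying Definition 1 $K$ times yields
$$e^{-\epsilon K}\Pr[\mathcal A(S)\in E]-K\delta\ \le\ \Pr[\mathcal A(S')\in E]\ \le\ e^{\epsilon K}\Pr[\mathcal A(S)\in E]+Ke^{\epsilon(K-1)}\delta .$$
Now take expectations. We have $\mathbb Ee^{\epsilon K}=(1+p\kappa)^n\le e^{\kappa\lambda}$ and $\mathbb E[Ke^{\epsilon(K-1)}]=\lambda(1+p\kappa)^{n-1}\le\lambda e^{\kappa\lambda}$. Jensen's inequality gives $\mathbb Ee^{-\epsilon K}\ge e^{-\kappa\lambda}$. ■

A first consequence is the following standard bound.

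**Lemma 5** *If $|H|\ge3$, $0<\epsilon\le1$ and $\delta\le\epsilon$, then $m^{\rm real}_{\epsilon,\delta}(\alpha)\ge d/(160\epsilon\alpha)$.*

**Proof** Let $d'=\max\{d-1,1\}$. There are a point $x_0$ and $d'$ other points that are shattered by hypotheses agreeing at $x_0$. For $d=1$ this uses $|H|\ge3$. Give each of the $d'$ points weight $4\alpha/d'$ and a uniformly random label, and put the remaining weight on $x_0$.

If $n\le d'/(80\epsilon\alpha)$, then $\delta\lambda\le\kappa\lambda\le1/10$. By Lemma 4, flipping the label of one point changes the probability of predicting $+1$ there by at most $0.4$. The expected error is therefore at least $0.3\cdot4\alpha>\alpha$. ■

Next we extract from a code a subcode whose distances are all comparable.

**Lemma 6** *Let $|H|\ge3$ and let $H$ contain an $(N,r,L)$-code. There are $\sigma\ge1$, a set $W$ of at most $N$ points, a point $x_0\notin W$, and hypotheses $h_1,\dots,h_M\in H$ that agree at $x_0$, such that $\ln M\ge L/(8\sigma)$ and all their pairwise Hamming distances on $W$ lie in $[r',8r']$, where $r'=\sigma^2r/2$.*

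**Proof** Let $W$ be the point set of the code and $F_0$ its set of hypotheses. Let $F_{j+1}$ be a maximal subset of $F_j$ with pairwise distances at least $2^{j+1}r$. Let $M_j$ be the largest number of members of $F_j$ at distance less than $2^{j+1}r$ from one member of $F_{j+1}$. Then $|F_j|\le M_j|F_{j+1}|$, and eventually $|F_j|=1$. Thus $\sum_j\ln M_j\ge L$.

Since $\sum_{j\ge0}2^{-j/2}<4$, some $j$ has $\ln M_j\ge L/(4\sigma)$ with $\sigma=2^{j/2}$. The corresponding $M_j\ge2$ hypotheses have distances in $[2r',8r']$.

If $M_j\ge3$, take any $x_0$ and keep $\lceil M_j/2\rceil\ge\sqrt{M_j}$ of them that agree there. If $M_j=2$ and the two agree somewhere, let $x_0$ be such a point. Otherwise the two are $h$ and $-h$, and $|W|\in[2r',8r']$. A third member of $H$ agrees with each of them somewhere and differs from one of them on at least half of $W$, so we use that pair. In every case, deleting $x_0$ from $W$ leaves the distances unchanged. ■

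The lower bound holds for all privacy parameters, including the non-private case.

**Theorem 7** *Let $|H|\ge3$ and let $H$ contain an $(N,r,L)$-code. For $\epsilon\ge0$ and $\delta\in[0,1]$, put*
$$\theta=\kappa+\frac{\delta}{\rho},\qquad \gamma=\max\left\{\frac\alpha\rho,\ \left(\frac{\theta L}{r}\right)^{1/3}\right\}.$$
*If $\gamma\le c_0:=10^{-8}$, then $m^{\det}_{\epsilon,\delta}(\alpha)\ge c_0L/(\alpha\gamma)$.*

**Proof** Take the objects of Lemma 6 and write $d_W$ for Hamming distance on $W$. Consider a private learner with $n\le c_0L/(\alpha\gamma)$ examples and output $f$. Set
$$\beta=\frac{200\gamma}{\sigma},\qquad p=\frac{\alpha}{\gamma\sigma r},\qquad \lambda=np\le\frac{c_0L}{\gamma^2\sigma r}.$$
From the definitions,
$$p\le\frac1N,\qquad \beta\le\frac12,\qquad p\beta r'=100\alpha,\qquad \theta\lambda\le\frac{\beta}{200},\qquad 24\lambda r'\beta^2\le\frac{\ln M}{10}. \tag{2}$$

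Give each point of $W$ weight $p$. Put the remaining weight on $x_0$, labeled by the common value of the $h_i$. Draw $I$ uniformly from $\{1,\dots,M\}$. Independently for each $x\in W$, set $l(x)=h_I(x)$ with probability $(1+\beta)/2$, and $l(x)=-h_I(x)$ otherwise. Every outcome is a distribution with deterministic labels.

*Step 1: the output is far from $h_I$.* The sampled instances are independent of $I$. Given them and $I$, the labels of distinct points are independent. So the Kullback–Leibler divergence between the laws of the sample under two values of $I$ is at most
$$8r'\lambda\cdot\beta\ln\frac{1+\beta}{1-\beta}\le24\lambda r'\beta^2\le\frac{\ln M}{10}.$$
By Fano's inequality for $M\ge3$, and Pinsker's inequality for $M=2$, every estimate of $I$ is wrong with probability at least $1/4$. Apply this to the index of the $h_i$ nearest to $f$. When that index is wrong, $d_W(f,h_I)\ge r'/2$. Hence $\mathbb E\,d_W(f,h_I)\ge r'/8$.

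*Step 2: disagreeing with $h_I$ is costly.* Fix $x\in W$, and condition on $I$ and on all other labels. Let $\pi_\pm$ be the probability that $f(x)\ne h_I(x)$, given $l(x)=\pm h_I(x)$. Put $u=\frac{1+\beta}2\pi_+$ and $v=\frac{1-\beta}2\pi_-$. Then $f(x)\neq h_I(x)$ with probability $u+v$, and $x$ contributes $p(u-v)$ to the expectation of $\mathrm{Err}_P(f)-\mathrm{Err}_P(h_I)$.

Since $2\kappa\lambda\le\beta$, Lemma 4 gives $\pi_-\le e^\beta(\pi_++2\delta\lambda)$. As $(1-\beta)e^\beta\le1$, this implies $(1+\beta)v\le u+2\delta\lambda$. Using $(1-\beta/3)(1+\beta)\ge1+\beta/3$, we obtain
$$u-v-\tfrac\beta3(u+v)\ \ge\ (1-\tfrac\beta3)\big(u-(1+\beta)v\big)\ \ge\ -2\delta\lambda .$$

Now average and sum over $W$. The contribution of $x_0$ is nonnegative, and $\delta N\le\theta r\le2\theta r'$. By Step 1 and (2),
$$\mathbb E[\mathrm{Err}_P(f)-\mathrm{Err}_P(h_I)]\ \ge\ \frac{p\beta r'}{24}-2\delta\lambda pN\ \ge\ p\beta r'\Big(\frac1{24}-\frac1{50}\Big)>\alpha .$$
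Since $\mathrm{opt}_P(H)\le\mathrm{Err}_P(h_I)$, some fixed labeling has expected excess error above $\alpha$. ■

**Corollary 8** *In the setting of Theorem 7, with no restriction on $\gamma$,*
$$\min\left\{\frac{\rho L}{\alpha^2},\frac1\alpha\Big(\frac{rL^2}\theta\Big)^{1/3}\right\}\le C\,m^{\det}_{\epsilon,\delta}(\alpha)+\frac{Cd\ln(1/\alpha)}\alpha .$$

**Proof** The left side equals $L/(\alpha\gamma)$. Use Theorem 7 if $\gamma\le c_0$, and (1) otherwise. ■

### 4.2. A private learner with a matching rate

**Theorem 9** *There is an absolute constant $C_0$ such that, for $0<\epsilon\le1$ and $0\le\delta\le\epsilon\alpha$,*
$$m^{\det}_{\epsilon,\delta}(C_0\alpha)\le C\,m^{\rm real}_{\epsilon,\delta}(\alpha)+C\Big(\Lambda_H(\alpha,\epsilon)+\frac d{\epsilon\alpha}\Big)\ln^{10}\frac d{\epsilon\alpha}.$$

We may assume that $m=m^{\rm real}_{\epsilon,\delta}(\alpha)$ is finite. Let $\mathcal R$ be a learner attaining it. Put $t=\lceil\epsilon m\rceil+1$ and take $n\ge16e^8t/\epsilon$. Our learner splits $3n$ examples into three parts $S_1,S_2,S_3$ of size $n$ and proceeds as follows.

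1. **Noisy copy.** For each $x\in\mathcal X$, let $b(x)=\mathrm{sign}\big(\xi_x+\sum_{(x,y)\in S_1}y\big)$. The sum runs over the occurrences of $x$ in $S_1$, and the $\xi_x$ are independent Laplace variables of scale $2/\epsilon$.

2. **Score.** Let $\hat e(h)$ be the number of mistakes of $h$ on $S_2$, and let $\hat B(A)=\sum_{(x,y)\in S_2,\,x\in A}b(x)y$. For a pair from $H$, define
$$q(h_1,h_2)=\hat e(h_1)+\hat e(h_2)-\tfrac13\hat B(h_1\Delta h_2).$$

3. **Selection.** Let $U$ be the list of instances in a uniformly random subset of $t$ examples of $S_3$. A *pattern* on $U$ is a pair $v=(v_1,v_2)$ of restrictions to $U$ of members of $H$. Its weight $\omega_U(v)$ is the maximum of $e^{-\epsilon q(h_1,h_2)/4}$ over pairs that restrict to $v$. Draw $v$ with probability $\omega_U(v)/Z_U$, where $Z_U$ is the total weight.

4. **Relabeling.** For $i=1,2$ independently, label $U$ by $v_i$, draw $m$ examples from this list uniformly with replacement, and run $\mathcal R$ on them to obtain $g_i$.

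5. **Output** the pointwise majority $\mathrm{maj}(g_1,g_2,b)$.

For the analysis, fix for each pattern a pair that attains its weight, and call this pair its *witness*. A witness exists because $q$ takes finitely many values.

Suppose that $U^+$ is $U$ with one more instance. A pattern $v$ on $U$ has at most four extensions to $U^+$, and the largest of their weights equals $\omega_U(v)$. Therefore
$$\omega_U(v)\le\sum_{u\text{ extends }v}\omega_{U^+}(u)\le4\omega_U(v),\qquad Z_U\le Z_{U^+}\le4Z_U. \tag{3}$$

**Lemma 10** *The learner is $(\epsilon,\delta)$-private.*

**Proof** A changed example lies in just one of the three parts.

The output depends on $S_1$ only through $b$. One change moves the vector of label sums by at most $2$ in $\ell_1$, so $b$ is $(\epsilon,0)$-private.

Given $b$ and $U$, the output depends on $S_2$ only through $v$. Each example contributes a number in $[0,2]$ to $q$. Hence the least score of a pair restricting to a given pattern changes by at most $2$, and (F2) applies.

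Finally, fix $b$ and $S_2$, and let $U,U'$ differ in one position. By (3), the probabilities under $U$ and $U'$ of any given restriction of $v$ to the other $t-1$ positions are within a factor of $16$. Given this restriction, the labeled lists in step 4 differ in at most one position, whichever extensions are drawn.

Apply Lemma 4 with $p=1/t$ and $\lambda=m/t\le1/\epsilon$. The two laws of each $g_i$ satisfy the inequality of Definition 1 with parameters $(4,2e^4\delta/\epsilon)$, in both directions. By basic composition, the laws of $(g_1,g_2)$ satisfy it with twice these parameters. Thus the map $U\mapsto(g_1,g_2)$ is $(8+\ln16,\,4e^4\delta/\epsilon)$-private. Now (F3) and the choice of $n$ give the claim. ■

The witness is not private, so it cannot be released. The next lemma shows that $(g_1,g_2)$ is a good substitute for it, even though the witness depends on $U$.

**Lemma 11** *If $(h_1,h_2)$ is the witness of the selected pattern, then $\mathbb E\,P_{\mathcal X}(g_i\Delta h_i)\le60\alpha$ for $i=1,2$.*

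**Proof** Fix $b$ and $S_2$. Append a fresh instance to $U$, obtaining an i.i.d. list $U^+=(x_1,\dots,x_{t+1})$. For a pattern $u$ on $U^+$, label the list by $u_i$. Let $\eta_j(u)$ be the probability that $\mathcal R$ errs on entry $j$ when trained on $m$ draws from the other $t$ entries.

Map each pattern on $U$ to the restriction of its witness to $U^+$. This map is injective and preserves weights. By (3),
$$\Pr[g_i(x_{t+1})\ne h_i(x_{t+1})\mid U^+]\le4\sum_u\frac{\omega_{U^+}(u)}{Z_{U^+}}\,\eta_{t+1}(u).$$
By exchangeability, the expectation of the right side is unchanged if $\eta_{t+1}(u)$ is replaced by the average of $\eta_j(u)$ over $j$.

Define $\eta'_j(u)$ in the same way, but with training on draws from all $t+1$ entries. Lemma 4 with $p=1/(t+1)$ gives $\eta_j(u)\le e^2(\eta_j'(u)+\delta/\epsilon)$. The average of the $\eta'_j(u)$ is the expected error of $\mathcal R$ on a realizable distribution, so it is at most $\alpha$. The resulting bound is $8e^2\alpha\le60\alpha$. ■

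It remains to analyze $\mathrm{maj}(h_1,h_2,b)$. Put
$$\lambda_x=np_x,\qquad e(h)=n\,\mathrm{Err}_P(h),\qquad B(A)=\sum_{x\in A}\lambda_xb(x)l(x),\qquad G(A)=\mathbb E\,B(A).$$
The quantity $G(A)\ge0$ measures the advantage of $b$ over a coin flip on $A$. The following lemma says that this advantage pays for all estimation errors on $A$. It is the place where codes enter, and it is proved in Appendix A.

**Lemma 12** *Let $n\ge3$, $\Gamma\ge(d\ln n)/\epsilon$ and $\Lambda_H(\Gamma/n,\epsilon)\le n$. With probability at least $1-C/n$, the following holds for all $h,h'\in H$ and $A=h\Delta h'$. Each of*
$$|B(A)-G(A)|,\qquad|\hat B(A)-G(A)|,\qquad|\hat e(h)-\hat e(h')-e(h)+e(h')|$$
*is at most $G(A)/5+C\Gamma\ln^5n$.*

**Proof [of Theorem 9]** Let $K=\Lambda_H(\alpha,\epsilon)+d/(\epsilon\alpha)$. Choose $n$ with $n\ge16e^8t/\epsilon$ and $n\ge K\ln^{10}n$. Since $K\le Cd/(\epsilon\alpha^2)$, this is possible with $3n$ within the claimed bound.

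Put $\Gamma=\alpha n/\ln^5n$. The hypotheses of Lemma 12 hold, because $\Lambda_H(\alpha/s,\epsilon)\le s^2\Lambda_H(\alpha,\epsilon)$ for $s\ge1$.

There are at most $(n+1)^{2d}$ patterns. So by (F2), with probability at least $1-1/n$, the selected witness satisfies $q(h_1,h_2)\le\min q+C\Gamma$. Assume this event and the event of Lemma 12.

Fix any $h^*\in H$, and write $A=h_1\Delta h_2$ and $A_i=h_i\Delta h^*$. Compare $q(h_1,h_2)$ with $q(h_1,h^*)$ and with $q(h^*,h_2)$, and add the two inequalities:
$$\hat e(h_1)+\hat e(h_2)-2\hat e(h^*)\le\tfrac23\hat B(A)-\tfrac13\hat B(A_1)-\tfrac13\hat B(A_2)+C\Gamma .$$
By Lemma 12, this gives
$$e(h_1)+e(h_2)-2e(h^*)\le\tfrac45G(A)+\big(\tfrac15-\tfrac4{15}\big)\big(G(A_1)+G(A_2)\big)+C\alpha n\le B(A)+C\alpha n .$$
At each point of $A$, exactly one of $h_1,h_2$ errs and the majority follows $b$. Therefore
$$2n\,\mathrm{Err}_P(\mathrm{maj}(h_1,h_2,b))=e(h_1)+e(h_2)-B(A)\le2e(h^*)+C\alpha n .$$

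So $\mathrm{maj}(h_1,h_2,b)$ has error at most $\mathrm{opt}_P(H)+C\alpha$, except with probability $C/n\le C\alpha$. The output differs from this classifier only on $(g_1\Delta h_1)\cup(g_2\Delta h_2)$. Lemmas 10 and 11 complete the proof. ■

### 4.3. Characterization of private learning rates

**Theorem 13 (Characterization)** *Let $H$ be a class over a countable domain with finite VC-dimension $d$ and $|H|\ge3$. Let $0<\alpha\le1/4$, $0<\epsilon\le1$ and $0\le\delta\le\epsilon\alpha$. With $T=m^{\rm real}_{\epsilon,\delta}(\alpha)+\Lambda_H(\alpha,\epsilon)$,*
$$m^{\det}_{\epsilon,\delta}(\alpha)\ge\frac{cT}{\ln(1/\alpha)}\qquad\text{and}\qquad m^{\det}_{\epsilon,\delta}(C_0\alpha)\le CT\ln^{10}\frac d{\epsilon\alpha}.$$

**Proof** The upper bound follows from Theorem 9 and Lemma 5.

For the lower bound, note first that $m^{\det}_{\epsilon,\delta}(\alpha)\ge m^{\rm real}_{\epsilon,\delta}(\alpha)\ge cd/\alpha$. By (1), codes with $\rho<\alpha$ contribute at most $Cd\ln(1/\alpha)/\alpha$ to $\Lambda_H$. Codes with $\rho\ge\alpha$ have $\theta\le3\epsilon$, and Corollary 8 bounds their contribution. Thus $\Lambda_H(\alpha,\epsilon)\le C\ln(1/\alpha)\,m^{\det}_{\epsilon,\delta}(\alpha)$. ■

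**Corollary 14 (Fast rates under privacy)** *Make the assumptions of Theorem 13, and let $\tilde O,\tilde\Omega$ hide powers of $\ln(D/(\epsilon\alpha))$.*

*1.) If $D<\infty$, then $m^{\det}_{\epsilon,\delta}(C_0\alpha)=\tilde O\big(m^{\rm real}_{\epsilon,\delta}(\alpha)+d^{2/3}(D/\epsilon)^{1/3}/\alpha\big)$.*

*2.) For all integers $2\le d\le D$, some class of VC-dimension $d$ and diameter at most $D$ has $m^{\rm real}_{\epsilon,0}(\alpha)=\tilde O(d/(\epsilon\alpha))$ and*
$$m^{\det}_{\epsilon,\delta}(\alpha)=\tilde\Omega\Big(\min\big\{d/\alpha^2,\ d^{2/3}(D/\epsilon)^{1/3}/\alpha\big\}\Big).$$

*3.) If $D<\infty$, then $m^{\det}_{\epsilon,0}(\alpha)=\tilde O(D/(\epsilon\alpha))$. If $D=\infty$, then $m^{\det}(\alpha)\ge c/\alpha^2$ for $\alpha\le c_0$. Hence the same classes have fast rates with pure privacy and with no privacy.*

**Proof** For part 1, every code has $r\le D$. Use (1) and $d\le D$.

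For part 2, take $d$ blocks of $\lfloor D/d\rfloor$ points and all $2^d$ functions that are constant on each block. The realizable bound follows from (F2). The Gilbert–Varshamov bound gives an $(N,N/4,d/8)$-code with $N\ge D/2$, and Theorem 13 applies.

For part 3 with $D<\infty$, it suffices by part 1 to bound the realizable term. We use random hashing, as Beimel et al. (2019) do for point functions. Fix $h_0\in H$ and send each point independently to one of $s=\lceil D/\alpha\rceil$ buckets. Let $F$ consist of the functions obtained by flipping $h_0$ on at most $D$ buckets, so that $|F|\le(s+1)^D$. For $l\in H$, flipping the buckets that meet $h_0\Delta l$ gives expected error at most $D/s\le\alpha$. Apply (F2) and rescale $\alpha$.

If $D=\infty$, then $H$ contains $(r,r,\ln2)$-codes for arbitrarily large $r$. For these, Theorem 7 with $(\epsilon,\delta)=(0,1)$ has $\gamma=\alpha$. This recovers the lower bound of Ben-David and Urner (2014) in expectation. ■

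## 5. Sample complexity gap between private and non-private learners

In Theorem 7, a non-private learner has $\theta=1/\rho$, while a private one has $\theta$ of order $\epsilon$. This suggests looking for a gap in a class whose large codes have small relative distance.

**Theorem 15** *For every integer $k\ge2$ there is a class $H_k$ over $k^{15}$ points with the following properties, where $\tilde O$ hides powers of $\ln(k/\alpha)$.*

*1.) Both $m^{\rm real}_{1,0}(\alpha)$ and $m^{\det}(\alpha)$ are $\tilde O(k^3/\alpha)$.*

*2.) If $\alpha\le k^{-8}$ and $\zeta:=e^\epsilon k^{-6}+\delta\le c_0^3$, then $m^{\det}_{\epsilon,\delta}(\alpha)\ge c_0k^3/(\alpha\zeta^{1/3})$.*

*In particular, $m^{\det}_{1,\delta}(\alpha)\ge ck^5/\alpha$ for all large $k$, $\alpha\le k^{-8}$ and $\delta\le k^{-6}$.*

Part 2 also rules out very weak privacy guarantees. At $\alpha=k^{-8}$, the gap remains polynomial in $k$ even for $\epsilon=5\ln k$ and $\delta=1/k$.

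**Proof** Identify a hypothesis with its set of positive points. Let $L=k^3$, $r=k^9$ and $\mathcal X=[r]\times[k^6]$. Take the graphs of $\lceil e^L\rceil$ independent, uniformly random functions $[r]\to[k^6]$. The intersection size of two graphs is binomial with mean $L$, so it is at least $6L$ with probability at most $2^{-6L}$. There are at most $2e^{2L}$ pairs. Hence some choice has all intersections smaller than $6L$. Let $H_k$ consist of these graphs and the empty set.

Two graphs differ on at least $2(r-6L)\ge r$ points, so the graphs form a $(k^{15},k^9,k^3)$-code. For $\alpha\le k^{-8}$ this code has $\gamma\le\zeta^{1/3}$, and Theorem 7 gives part 2. Since $\ln|H_k|\le L+2$, (F2) gives the realizable bound.

We now describe a non-private learner. It draws $n$ examples and lets $f$ be the set of positive points among them. It lists the $r$ hypotheses with the largest values of $|h\cap f|$, or all hypotheses if there are fewer than $r$. Let
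$$F=\{f\}\cup\{h\cup f: h\text{ is listed}\}.$$
This class has at most $r+1$ members and diameter at most $2r$. Each of its codes has distance at most $2r$ and at most $r+1$ hypotheses. By Theorem 9 and (F2), $\tilde O(r^{1/3}/\alpha)=\tilde O(k^3/\alpha)$ fresh examples suffice to reach expected error $\mathrm{opt}_P(F)+\alpha/2$. It therefore remains to show that
$$\mathbb E\,\mathrm{opt}_P(F)\le\mathrm{opt}_P(H_k)+\frac{C(L+\ln n)}n. \tag{4}$$

Let $h^*$ be optimal in $H_k$ and let $Y=l^{-1}(+1)$. Let $v_x=1-(1-p_x)^n$ be the probability that $x$ is sampled, and put
$$\mu(h)=\sum_{x\in h\cap Y}v_x=\mathbb E|h\cap f|,\qquad V=\sum_{x\in Y\setminus h^*}v_x^2 .$$
For any $r$ distinct hypotheses $h_1,\dots,h_r$ other than $h^*$, the Cauchy–Schwarz inequality gives
$$\sum_{i=1}^r\ \sum_{x\in (h_i\cap Y)\setminus h^*}v_x\ \le\ \sqrt V\,\Big\|\sum_{i=1}^r\mathbb 1_{h_i}\Big\|_2\ \le\ \sqrt{V(r^2+6Lr^2)}\ \le\ r\sqrt{7LV}.$$
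So one of them has $\mu(h_i)\le6L+\sqrt{7LV}$.

By (F4), with probability at least $1-1/n$, every $h\in H_k$ satisfies
$$\big||h\cap f|-\mu(h)\big|\le\mu(h)/2+C(L+\ln n).$$
If this event occurs and $h^*$ is not listed, we may apply the previous bound to the $r$ listed hypotheses. This gives
$$\mu(h^*)\le3\big(6L+\sqrt{7LV}\big)+C(L+\ln n)\le V+C_1(L+\ln n)$$
for an absolute constant $C_1$.

The two ends of this inequality do not depend on the sample, so there are two cases. If $\mu(h^*)>V+C_1(L+\ln n)$, then $h^*$ is listed with probability at least $1-1/n$. Since $\mathrm{Err}_P(h^*\cup f)\le\mathrm{Err}_P(h^*)$, inequality (4) follows.

Otherwise, memorization alone is good enough. We have $\mathrm{Err}_P(h^*)\ge P_{\mathcal X}(Y\setminus h^*)$ and $np_x(1-v_x)\le v_x\le np_x$. Therefore
$$\mathbb E\,\mathrm{Err}_P(f)-\mathrm{Err}_P(h^*)\le\sum_{x\in Y\cap h^*}p_x(1-v_x)-\sum_{x\in Y\setminus h^*}p_xv_x\le\frac{\mu(h^*)-V}{n},$$
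and (4) follows again. ■

### 5.1. Characterizing the largest gap

The classes $H_k$ are extremal.

**Theorem 16 (The price of privacy)** *Under the assumptions of Theorem 13,*
$$m^{\det}_{\epsilon,\delta}(C_0\alpha)\le C\alpha^{-1/4}\big(m^{\det}(\alpha)+m^{\rm real}_{\epsilon,\delta}(\alpha)\big)\ln^{11}\frac d{\epsilon\alpha}.$$
*For $\epsilon=1$, every sufficiently small $\alpha$ and every $\delta\le\alpha$, some finite class attains this bound up to powers of $\ln(1/\alpha)$.*

**Proof** Let $R=(m^{\det}(\alpha)+m^{\rm real}_{\epsilon,\delta}(\alpha))\ln(1/\alpha)$. By Theorem 13, it suffices to show that the value $z$ of the minimum in Definition 3 is at most $C\alpha^{-1/4}R$ for every code. If $\rho<\alpha$, then $z\le CR$ by (1) and Lemma 5.

Suppose that $\rho\ge\alpha$. The same two facts give $L\le C\epsilon\alpha R$, so
$$z\le\frac{\rho L}{\alpha^2}\le CR\,\frac{\epsilon\rho}{\alpha}.$$
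Corollary 8 for non-private learners, for which $\theta=1/\rho$, gives $(\epsilon\rho)^{1/3}z\le CR$. Multiplying the first bound by the cube of the second yields $z^4\le CR^4/\alpha$.

For tightness, apply Theorem 15 with $k=\lfloor(C_0\alpha)^{-1/8}\rfloor$. ■

## 6. Discussion

For the classes covered by Theorem 13, whether a fast rate is possible does not depend on privacy. The number of examples needed does depend on it. In the usual agnostic model, the private realizable and the non-private sample complexities determine the private one up to logarithms. Here they determine it only up to a factor of $\alpha^{-1/4}$, and the codes in the class supply the missing information.

We leave three questions open. Theorem 7 holds for all $(\epsilon,\delta)$, but we match it only for $\epsilon\le1$ and $\delta\le\epsilon\alpha$. We work with expected error and have not determined the optimal dependence on a confidence parameter. Finally, our learner samples from exponentially many patterns, and we do not know when it can be made efficient.

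## Appendix A. Proof of Lemma 12

Write $\lambda(A)=\sum_{x\in A}\lambda_x$, and call this the *mass* of $A$. The total mass is $n$. Let $N_x$ be the number of occurrences of $x$ in $S_1$, and let $a_x=\mathbb E[b(x)l(x)]$, so that $G(A)=\sum_{x\in A}\lambda_xa_x$. Since $1-e^{-\epsilon/2}\ge\epsilon/3$,
$$a_x=1-\mathbb Ee^{-\epsilon N_x/2}\ \ge\ 1-e^{-\epsilon\lambda_x/3}\ \ge\ \tfrac14\min\{1,\epsilon\lambda_x\}. \tag{5}$$

Let $J=\lceil\log_2n\rceil$ and split the domain into layers:
$$V_0=\{x:\epsilon\lambda_x>1\},\qquad V_j=\{x:2^{-j}<\epsilon\lambda_x\le2^{1-j}\}\ \ (1\le j\le J),\qquad V_{J+1}=\{x:\epsilon\lambda_x\le2^{-J}\}.$$
Put $w_0=1$ and $w_j=2^{1-j}$ for $j\ge1$. By (5), and because $w_{J+1}\le1/n$,
$$w_j\,\lambda(A\cap V_j)\le8G(A)+1\qquad\text{for all }j\text{ and }A. \tag{6}$$

Let $d_j(h,h')=\lambda(V_j\cap(h\Delta h'))$. Let $L_j(s)$ be the logarithm of the largest size of a subset of $H$ whose pairwise $d_j$-distances exceed $s$.

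**Claim 17** *For $s\ge1$, we have $L_j(s)\le C\epsilon\Gamma$ and $sL_j(s)\le C(\Gamma^2+\Gamma w_js)$.*

**Proof** By (F1), $L:=L_j(s)\le Cd\ln n\le C\epsilon\Gamma$. This also proves the second inequality for $j=0$.

Let $j\ge1$ and $L>0$, so that $L\ge\ln2$. Put $\tau=w_j/\epsilon$. Then $\lambda_x\le\tau\le1/\epsilon$ on $V_j$. If $s\le32\tau L$, then $sL\le32L^2/\epsilon\le C\Gamma^2$.

Otherwise, fix $e^L$ hypotheses with pairwise distances above $s$. Keep each $x\in V_j$ independently with probability $\lambda_x/\tau$. With probability at least $1/2$, at most $2n/\tau$ points are kept. By the Chernoff bound, the probability that some pair differs on fewer than $s/(2\tau)$ kept points is at most $\frac12e^{2L}e^{-s/(8\tau)}\le1/8$. So $H$ contains an $(N,r,L)$-code with $N\le2n/\tau$ and $r=s/(2\tau)$.

The assumption $\Lambda_H(\Gamma/n,\epsilon)\le n$ implies that $rL\le\Gamma^2N/n$ or $rL^2\le\epsilon\Gamma^3$. In the first case, $sL\le4\Gamma^2$. In the second, $(sL)^2\le2w_js\Gamma^3$, and hence $sL\le\Gamma^2+\Gamma w_js$. ■

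For a function $\psi$ on $\mathcal X$, let $\nu(\psi)=\sum_{(x,y)\in S_2}\psi(x)-\sum_x\lambda_x\psi(x)$.

**Claim 18** *Fix $\phi:\mathcal X\times\{\pm1\}^2\to[-1,1]$ with $\phi(x,a,a)=0$, and put $\phi_{h,h'}(x)=\phi(x,h(x),h'(x))$. With probability at least $1-C/n$, for all $h,h'\in H$,*
$$|\nu(\phi_{h,h'})|\le C\ln^{5/2}n\,\Big(\Gamma+\sqrt{\Gamma\,G(h\Delta h')}\Big).$$

**Proof** Fix a layer $j$, and set all functions to zero outside $V_j$. For $0\le i\le J$, let $F_i$ be a maximal subset of $H$ with pairwise $d_j$-distances above $2^i$. Each $h\in H$ is within distance $2^i$ of some $h^{(i)}\in F_i$.

We use two events. First, by the relative deviation inequality for VC classes, with probability at least $1-n^{-5}$, every set $V_j\cap(h\Delta h')$ of mass at most $1$ contains at most $Cd\ln n$ examples of $S_2$.

Second, for $1\le i\le J$, consider the functions $\phi_{g,g'}$ and $\phi_{f,f'}-\phi_{g,g'}$ with $g,g'\in F_i$ and $f,f'\in F_{i-1}$. Keep only those whose support has mass at most $3\cdot2^i$. There are at most $2e^{4L_j(2^{i-1})}$ of them, and each is bounded by $2$. By Bernstein's inequality, with probability at least $1-n^{-5}$, each such function $\psi$ satisfies
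$$|\nu(\psi)|\le C\big(\sqrt{2^iu_i}+u_i\big),\qquad u_i=L_j(2^{i-1})+\ln n. \tag{7}$$
Assume that these events hold for all $i$ and $j$.

Fix $h,h'$ and put $s=d_j(h,h')$. If $s\le1$, the first event gives $|\nu(\phi_{h,h'})|\le C\Gamma$. Otherwise, choose $1\le I\le J$ with $2^{I-1}<s\le2^I$. Writing $\phi^{(i)}=\phi_{h^{(i)},h'^{(i)}}$, we have
$$\phi_{h,h'}=\phi^{(I)}+\sum_{i=1}^I\big(\phi^{(i-1)}-\phi^{(i)}\big)+\big(\phi_{h,h'}-\phi^{(0)}\big).$$
The last term is supported on two sets covered by the first event, so it contributes at most $C\Gamma$. By the triangle inequality, $\phi^{(I)}$ has support of mass at most $3\cdot2^I$, and the $i$-th difference has support of mass at most $3\cdot2^i$. So (7) applies to them.

For $1\le i\le I$, the pair $h,h'$ itself shows that $L_j(2^{i-1})\ge\ln2$. Hence $u_i\le CL_j(2^{i-1})\ln n$. Also $u_i\le C\Gamma$. By Claim 17, each of the $I+1$ terms therefore contributes at most $C\sqrt{\ln n}\,(\Gamma+\sqrt{\Gamma w_js})$. Sum over these terms and over the $J+2$ layers, and apply (6). ■

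**Claim 19** *With probability at least $1-C/n$, every $A=h\Delta h'$ with $h,h'\in H$ satisfies*
$$|B(A)-G(A)|\le C\Big(\Gamma+\sqrt{\Gamma\,G(A)\ln n}\Big).$$

**Proof** We split the domain into three parts.

*Points with $\epsilon\lambda_x\ge12\ln n$.* There are at most $n$ of them, and each has $1-a_x\le n^{-4}$ by (5). With probability at least $1-n^{-3}$, $b$ is correct on all of them. They then contribute at most $1$.

*Points with $\lambda_x\le n^{-3}$.* Here $a_x\le\Pr[N_x\ge1]\le\lambda_x$ and $\sum\lambda_x^2\le n^{-2}$. So these points contribute at most $1$ to $G(A)$. At most $n$ of them occur in $S_1$. Replacing $b(x)l(x)$ by the independent uniform signs $\mathrm{sign}(\xi_x)l(x)$ therefore changes their contribution to $B(A)$ by at most $1$.

For these independent signs, use Dudley's entropy bound, with (F1) applied to the distribution proportional to $\lambda_x^2$. It bounds the expected supremum over $A$ of the absolute contribution by $C\sqrt{d\sum\lambda_x^2}\le C\sqrt d/n$. By Markov's inequality, the supremum is at most $C\sqrt d\le C\Gamma$ with probability at least $1-1/n$.

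*The remaining points.* There are at most $n^4$ of them, so the sets $A$ have at most $(n^4+1)^{2d}$ traces on them. By (5), each satisfies $\lambda_x\le48a_x(\ln n)/\epsilon$. The variables $b(x)l(x)=\mathrm{sign}(N_x+l(x)\xi_x)$ are negatively associated by (F4). Hoeffding's inequality and a union bound show that, with probability at least $1-1/n$, these points contribute at most
$$C\sqrt{d\ln n\cdot\frac{G(A)\ln n}\epsilon}\le C\sqrt{\Gamma\,G(A)\ln n}$$
for every $A$. ■

To finish the proof of Lemma 12, apply Claim 18 twice. The choice $\phi(x,a,a')=l(x)(a'-a)/2$ bounds the deviation of $\hat e(h)-\hat e(h')$. Conditionally on $b$, which is independent of $S_2$, the choice $\phi(x,a,a')=b(x)l(x)\mathbb 1[a\ne a']$ bounds $|\hat B(A)-B(A)|$. Together with Claim 19, this shows that all three quantities in the lemma are at most
$$C\ln^{5/2}n\,\Big(\Gamma+\sqrt{\Gamma\,G(A)}\Big)\ \le\ \frac{G(A)}5+C\Gamma\ln^5n. \qquad■$$
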